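# Gossip with Noisy Local Models: Vertex Cuts Determine, up to Logarithms, the Worst-Node Regret for Slowly Drifting Strongly Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

In gossip online learning, $n$ nodes track a common drifting optimum by showing their local models to their neighbours. Exact exchange divides the gradient variance $\sigma^2$ by $n$. We determine how much of this gain survives when a node can show only the model it plays, perturbed by Gaussian or Laplace noise of variance $s^2\le\sigma^2$.

We consider smooth, 1-strongly convex losses whose minimizer starts at a known point and has a small root-mean-square speed. On every connected graph and in every dimension, the minimax dynamic regret of the worst node is within a factor $O(\ln^{4/3}n)$ of that of one learner who receives

$$k_*=\min\Big\{n,\ \min_{\emptyset\ne A\subseteq[n]}\Big(\frac{\sigma}{s}\sqrt{|A|}+\frac{\sigma^2}{s^2}|\partial A|\Big)\Big\}$$

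samples per round, where $\partial A$ is the vertex boundary of $A$. The lower bound covers all protocols, including nonlinear ones with unlimited memory. The upper bound assumes that nodes know the graph and see their own perturbed models.

At fixed noise levels, no network is therefore worth more than $O(\sqrt n)$ nodes, and a bounded-degree network, even an expander, is worth $O(1)$. Both limits also hold for the regret summed over nodes.

## 1 Introduction

Suppose that $n$ nodes share an expected loss $H_t$ with minimizer $\mathbf x_t^*$, and that node $i$ plays $\mathbf x_{i,t}$ in round $t$. Its dynamic regret is

$$\mathcal R_i=\mathbb E\sum_{t=1}^T\big(H_t(\mathbf x_{i,t})-H_t(\mathbf x_t^*)\big).\tag{1}$$

The manuscript *Gossip Online Learning* [GOL, 2019] and Zhao et al. [2019] ask whether exchanging local models reduces such regret. In their bounds for the decentralized online gradient method (DOG), the variance of the shared stochastic loss is divided by $n$. The manuscript also proposes to randomize each model before it is transmitted. Its analysis represents this randomization by a term in the loss, while the exchange itself stays exact.

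We put the noise into the exchange and ask what the best protocol can do. A model now has two roles. It incurs the loss, and it is the node's only message. A node can be heard more clearly by exaggerating, but it pays for this in regret.

Our benchmark is

$$\mathcal B(k)=(\sigma^2/k)^{2/3}\,T^{1/3}M^{2/3}.$$

This is the regret order of one learner with $k$ samples per round, for smooth 1-strongly convex losses whose minimizer has root-mean-square speed $M/T$. For slow drift, a known starting point and $s\le\sigma$ (Assumption 1), we prove the following.

- On every connected graph, the minimax value of $\max_i\mathcal R_i$ is $\mathcal B(k_*)$ up to a factor $O(\ln^{4/3}n)$.
- On every connected $\Delta$-regular graph, the minimax value of $\sum_i\mathcal R_i$ is $n\mathcal B(\min\{n,\sqrt n\,\sigma/s,\Delta\sigma^2/s^2\})$ up to the same factor. On the complete graph, both results are tight up to constants.
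- With any constant step size and any doubly stochastic matrix, DOG in steady state is worth only $O((n\sigma^2/s^2)^{1/3})$ nodes.

The formula has a short heuristic explanation. Put $\lambda=\sigma^2/s^2$ and aim for the accuracy of $k$ pooled nodes. In the time the optimum takes to move by that accuracy, a node can afford regret $\sigma^2/k$. Sending one bit per coordinate costs about $s^2$, so the node can afford $\lambda/k$ such bits.

In the same time, a set $A$ of nodes needs about one bit per coordinate on the new optimum. Its boundary delivers at most $\lambda|\partial A|/k$. A bit about one member's data says only $1/k$ bits about the optimum, so the members deliver at most $\lambda|A|/k^2$. Requiring the sum to be of order one gives $k_*$.

## 2 Related work

To our knowledge, no earlier work gives nearly matching regret bounds over all protocols that communicate through noisy played models.

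### 2.1 Decentralized online learning

Regret bounds under exact communication appear in [Shahrampour and Jadbabaie, 2018, Zhao et al., 2019, Wan et al., 2024]. For decentralized SGD, Vogels et al. [2023] and Takezawa et al. [2026] describe the effect of topology through the spectrum of the mixing matrix. Specific algorithms that exchange noisy iterates are analyzed in [Kar et al., 2012, Zhao et al., 2012, Li et al., 2018].

The use of costly actions as signals goes back to Witsenhausen [1968]. Vives [1993, 1997] shows that learning a fixed Gaussian parameter from noisy actions is slow, both in equilibrium and for teams using linear rules. For a fixed state and finitely many actions, Huang et al. [2024] and Brandl [2025] bound the speed of learning independently of the network size.

### 2.2 Dynamic regret

Besbes et al. [2015] study stochastic optimization under a drift budget. The single-learner rate $\mathcal B(1)$ is known; see Baby and Wang [2019] and Cutler et al. [2023]. Our contribution concerns the number $k$.

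### 2.3 Sources of the techniques

Cut-set bounds for network computation appear in [Ayaso et al., 2010, Xu and Raginsky, 2017]. That a bit about a weak sample says little about the parameter is familiar from the CEO problem [Oohama, 1998] and from distributed data-processing inequalities [Braverman et al., 2016, Barnes and Özgür, 2021]. We use the transcript factorization from that literature.

Our lower bound must handle both effects in one interactive system and in any dimension. It does so with a random shift of the parameter. The coupling in Lemma 2 is related to the information-constrained transport of Bai et al. [2023].

Our transmission routine is a form of the feedback scheme of Schalkwijk and Kailath [1966]. Lemma 4 adapts the connector argument of Censor-Hillel et al. [2014] to graphs in which only small sets need have large boundaries.

## 3 Notations

The network is a connected undirected graph on $[n]$, with $n\ge2$ and maximum degree $\Delta$. For $A\subseteq[n]$, the set $\partial A$ consists of the nodes outside $A$ that have a neighbour in $A$, and $\bar A=A\cup\partial A$. A set $S$ is *dominating* if $\bar S=[n]$. The smallest size of such a set is $\gamma$.

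We write $\|\cdot\|$ for the Euclidean norm and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. Relative entropy $\mathrm{KL}$ and mutual information $I$ are in nats. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on the smoothness constant $L$. Finally,

$$\lambda=\frac{\sigma^2}{s^2},\qquad \tau_k=\Big(\frac{\sigma^2T^2}{kM^2}\Big)^{1/3},\qquad\text{so that}\qquad \mathcal B(k)=\frac{T\sigma^2}{k\tau_k}.$$

## 4 Problem formulation

### 4.1 Setup

Round $t$ has two steps.

1. Each node $i$ plays $\mathbf x_{i,t}\in\mathbb R^d$, suffers $h_t(\mathbf x_{i,t};\xi_{i,t})$, and observes $\nabla h_t(\mathbf x_{i,t};\xi_{i,t})$.
2. Fresh noise $\zeta_{i,t}$ is drawn. The vector $\mathbf y_{i,t}=\mathbf x_{i,t}+\zeta_{i,t}$ is published to node $i$ and its neighbours.

The samples $\xi_{i,t}$ are independent, and $H_t=\mathbb E\,h_t(\cdot;\xi_{i,t})$ is the same for all $i$. This is the stochastic component of the loss in [GOL, 2019], the component for which a gain from communication is claimed. An *instance* consists of the losses and the sample distributions, fixed in advance.

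A *protocol* chooses each $\mathbf x_{i,t}$ as a measurable function of node $i$'s past observations and a shared random seed. It may depend on the graph and all problem parameters. Its computation and memory are unrestricted. Define

$$\mathcal R^{\max}=\inf_{\text{protocols}}\ \sup_{\text{instances}}\ \max_i\mathcal R_i,\qquad \mathcal R^{\rm sum}=\inf_{\text{protocols}}\ \sup_{\text{instances}}\ \sum_i\mathcal R_i,$$

where the instances satisfy Assumption 1 below.

### 4.2 Application scenarios

**Randomized models.** A system may add a fixed amount of noise to every deployed model before releasing it. Both our upper and lower bounds apply. We treat the noise level as given and make no privacy claim for our protocol.

**Observed behaviour.** Users may see only a noisy public record of the models their friends use. The lower bounds apply however well the users coordinate in advance.

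**Noisy links.** Suppose each link adds its own independent $\mathcal N(\mathbf 0,s^2\mathbf I/d)$ noise. This can be simulated by common noise of variance $s^2/\Delta$ and shared randomness, because $\mathbf I-\mathbf 1\mathbf 1^{\rm T}/\Delta$ is positive semidefinite in dimensions up to $\Delta$. The lower bounds then apply with $\Delta\lambda$ in place of $\lambda$.

## 5 Algorithm

In our protocol, a small set of nodes signals strongly while the others listen. The set is redrawn regularly to spread the cost.

A *$k$-backbone* is a family of vertex-disjoint rooted trees in the graph, each with at least $k$ nodes, whose union $S$ is dominating. Every node outside $S$ is assigned a neighbour in $S$ as its parent. Let $r$ be the largest depth of the trees. For $j\in S$, let $n_j$ be the number of nodes of $S$ in the subtree of $j$.

---

**Algorithm 1** PG: Pulsed Gossip.

**Require:** A number $k\in[1,n]$ and a distribution over $k$-backbones. Set $\tau=\lceil\tau_k\rceil$, $\delta=\sigma/\sqrt\tau$, and base models $\mathbf b_{i,1}=\mathbf b_{i,2}=\mathbf 0$. An epoch consists of $\tau$ pairs of rounds.

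**For** $m=1,2,\dots$:

1. *Learning, in epoch $m$.* Node $i$ plays $\mathbf b_{i,m}$, adding a pulse in the second round of a pair when Send requires one. It computes $\mathbf u_{i,m}$, the average of $\mathbf b_{i,m}-\frac1L\nabla h_t(\mathbf b_{i,m};\xi_{i,t})$ over the first rounds of the pairs.
2. *Upward pass, in epoch $m+1$.* Draw a fresh backbone from the shared seed. Starting from the deepest level, each $j\in S$ forms
$$\mathbf z_j=\frac1{n_j}\Big(\mathbf u_{j,m}+\sum_{c}n_c\hat{\mathbf z}_c\Big),$$
where $c$ ranges over its children in $S$. Unless it is a root, it calls Send$(\mathbf z_j,n_j)$, and its parent obtains $\hat{\mathbf z}_j$.
3. *Downward pass, in epoch $m+1$.* Each root $j$ sets $\mathbf b_{j,m+2}=\mathbf z_j$. Level by level, each node $j$ that has children calls Send$(\mathbf b_{j,m+2},q)$, where $q$ is the size of its tree. Its children, inside or outside $S$, adopt the result as their base model for epoch $m+2$.

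**Send$(\mathbf z,q)$, called by node $j$:**

1. Node $j$ and its neighbours initialize $\hat{\mathbf z}$ to the average of $\mathbf y_{j,t}$ over the first rounds of the pairs of epoch $m$.
2. For $l=0,\dots,\lceil\log_4((4r+2)q)\rceil$, use one pair of rounds with gain $\alpha_l=2^ls/\delta$. Node $j$ adds the pulse $\alpha_l(\mathbf z-\hat{\mathbf z})$ in the second round. From its two publications $\mathbf y,\mathbf y'$, it and its neighbours update $\hat{\mathbf z}\leftarrow\hat{\mathbf z}+(\mathbf y'-\mathbf y)/\alpha_l$.

---

The base model cancels in $\mathbf y'-\mathbf y$. Hence, after step $l$,

$$\hat{\mathbf z}=\mathbf z+(\zeta'-\zeta)/\alpha_l,\tag{2}$$

where $\zeta,\zeta'$ are the noises of that pair. Each further pulse halves the error and costs $O(s^2)$ regret.

## 6 Theoretical analysis

**Assumption 1.**

- *Losses. Each $H_t$ is 1-strongly convex with $L$-Lipschitz gradient. For all $\mathbf x$, the gradient $\nabla h_t(\mathbf x;\xi_{i,t})$ has mean $\nabla H_t(\mathbf x)$, and $\mathbb E\|\nabla h_t(\mathbf x;\xi_{i,t})-\nabla H_t(\mathbf x)\|^2\le\sigma^2$.*
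- *Drift. We have $\mathbf x_1^*=\mathbf 0$ and $T\sum_{t<T}\|\mathbf x^*_{t+1}-\mathbf x^*_t\|^2\le M^2$.*
- *Noise. The $\zeta_{i,t}$ are i.i.d., independent of the samples, centered, and have a density. For some $0<s\le\sigma$ and all $\mathbf x$,*
$$\mathbb E\|\zeta\|^2\le s^2,\qquad \mathrm{KL}(\mathbf x+\zeta\,\Vert\,\zeta)\le d\|\mathbf x\|^2/s^2.\tag{3}$$
- *Time scale. For a sufficiently large absolute constant $C_0$,*
$$\frac{C_0\sigma}{\sqrt T}\le M\le\frac{\sigma T}{C_0n^2\ln^{3/2}n}.\tag{4}$$

Condition (3) holds for independent Gaussian or Laplace coordinates of variance $s^2/d$. For a fixed network, (4) holds for all large $T$ whenever $M=o(T)$ and $M$ is bounded away from zero. The drift condition implies that the path length is at most $M$.

### 6.1 Main results

**Theorem 1.** *Let*

$$k_*=\min\Big\{n,\ \min_{\emptyset\neq A\subseteq[n]}\big(\sqrt{\lambda|A|}+\lambda|\partial A|\big)\Big\}.$$

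*Under Assumption 1, for every connected graph and every dimension $d$,*

$$\mathcal B(k_*)\ \lesssim\ \mathcal R^{\max}\ \lesssim\ (\ln n)^{4/3}\,\mathcal B(k_*).$$

**Theorem 2.** *Under Assumption 1, for every connected graph and every dimension $d$,*

$$n\mathcal B\big(\min\{n,\sqrt{\lambda n},\lambda\Delta\}\big)\ \lesssim\ \mathcal R^{\rm sum}\ \lesssim\ (\ln n)^{2/3}\,n\mathcal B\big(\min\{n,\sqrt{\lambda n},\lambda n/\gamma\}\big).$$

Algorithm 1 attains both upper bounds.

**Corollary 1.** *Under Assumption 1:*

*(a) On the complete graph, $\mathcal R^{\max}\asymp\mathcal R^{\rm sum}/n\asymp\mathcal B(\min\{n,\sqrt{\lambda n}\})$.*

*(b) On every graph, $\min\{n,\lambda\}\le k_*\le\lambda(\Delta+1)$ and $\mathcal R^{\rm sum}/n\gtrsim(s^2/\Delta)^{2/3}T^{1/3}M^{2/3}$.*

*(c) On regular graphs, the two bounds of Theorem 2 differ by a factor $O(\ln^{4/3}n)$.*

*(d) On every graph, the full speedup $\mathcal R^{\rm sum}\lesssim n\mathcal B(n)$ requires $s^2\lesssim\sigma^2/n$. It is achieved when $s^2\le\sigma^2/(n\ln n)$.*

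### 6.2 Connections with the previous results

With exact exchange and slow drift, every connected graph attains $\mathcal B(n)$. With noisy exchange, topology enters the leading term, however large $T$ is. The spectral gap does not describe this dependence. A ring and a cubic expander have the same $k_*$ up to a factor of four. By Theorem 2, the summed regret on a star is within a logarithmic factor of that on the complete graph.

With noisy exchange, the DOG update of [GOL, 2019] becomes

$$\mathbf x_{i,t+1}=\mathbf W_{ii}\mathbf x_{i,t}+\sum_{j\ne i}\mathbf W_{ij}\mathbf y_{j,t}-\eta\nabla h_t(\mathbf x_{i,t};\xi_{i,t}),\qquad\mathbf x_{i,1}=\mathbf 0.\tag{5}$$

**Proposition 1.** *Let $h_t(\mathbf x;\xi)=\frac12\|\mathbf x-\xi\|^2$ and $\xi_{i,t}\sim\mathcal N(\mathbf x_t^*,\sigma^2\mathbf I/d)$, where $\mathbf x_t^*=(t-1)v\mathbf e_1$ and $v>0$. Let $\zeta\sim\mathcal N(\mathbf 0,s^2\mathbf I/d)$ with $s\le\sigma$. For every doubly stochastic $\mathbf W$ and every $\eta>0$, the update (5) satisfies*

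$$\liminf_{T\to\infty}\frac1{nT}\sum_i\mathcal R_i\ \gtrsim\ \Big(\frac{v\sigma^2}{(\lambda n)^{1/3}}\Big)^{2/3}.$$

The right side equals $\mathcal B((\lambda n)^{1/3})/T$ for $M=vT$. Thus, on the complete graph with slow drift, no constant tuning of DOG reaches the optimal power of $n$.

**Scope.** The lower bounds also hold under the ordinary path-length budget, since that class contains ours. They rely on the published model being the played one, and do not apply to systems with a separate message channel.

The upper bounds use the root-mean-square drift condition and do not cover node-specific adversarial losses. We have not determined the necessary logarithmic factors, the exact dependence on $s$ when $s>\sigma$, or $\mathcal R^{\rm sum}$ on all irregular graphs.

## References

N. Alon and J. Spencer. *The Probabilistic Method*. Wiley, 4th edition, 2016.

O. Ayaso, D. Shah, and M. Dahleh. Information theoretic bounds for distributed computation over networks of point-to-point channels. *IEEE Trans. Inf. Theory*, 2010.

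D. Baby and Y.-X. Wang. Online forecasting of total-variation-bounded sequences. *NeurIPS*, 2019.

Y. Bai, X. Wu, and A. Özgür. Information constrained optimal transport: From Talagrand, to Marton, to Cover. *IEEE Trans. Inf. Theory*, 2023.

L. P. Barnes and A. Özgür. Fisher information and mutual information constraints. *ISIT*, 2021.

O. Besbes, Y. Gur, and A. Zeevi. Non-stationary stochastic optimization. *Operations Research*, 2015.

F. Brandl. The social learning barrier. arXiv preprint, 2025.

M. Braverman, A. Garg, T. Ma, H. Nguyen, and D. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*, 2016.

K. Censor-Hillel, M. Ghaffari, and F. Kuhn. A new perspective on vertex connectivity. *SODA*, 2014.

J. Cutler, D. Drusvyatskiy, and Z. Harchaoui. Stochastic optimization under distributional drift. *JMLR*, 2023.

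GOL. Gossip online learning: Exchanging local models to track dynamics. Manuscript, January 11, 2019.

W. Huang, P. Strack, and O. Tamuz. Learning in repeated interactions on networks. *Econometrica*, 2024.

S. Kar, J. Moura, and K. Ramanan. Distributed parameter estimation in sensor networks: Nonlinear observation models and imperfect communication. *IEEE Trans. Inf. Theory*, 2012.

C. Li, P. Zhou, L. Xiong, Q. Wang, and T. Wang. Differentially private distributed online learning. *IEEE Trans. Knowl. Data Eng.*, 2018.

Y. Oohama. The rate-distortion function for the quadratic Gaussian CEO problem. *IEEE Trans. Inf. Theory*, 1998.

J. Schalkwijk and T. Kailath. A coding scheme for additive noise channels with feedback, I. *IEEE Trans. Inf. Theory*, 1966.

S. Shahrampour and A. Jadbabaie. Distributed online optimization in dynamic environments using mirror descent. *IEEE Trans. Autom. Control*, 2018.

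Y. Takezawa, A. Koloskova, and S. U. Stich. Improved convergence analysis of topology dependence in decentralized SGD. arXiv:2606.09154, 2026.

M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*, 1996.

X. Vives. How fast do rational agents learn? *Review of Economic Studies*, 1993.

X. Vives. Learning from others: A welfare analysis. *Games and Economic Behavior*, 1997.

T. Vogels, H. Hendrikx, and M. Jaggi. Beyond spectral gap (extended): The role of the topology in decentralized learning. arXiv:2301.02151, 2023.

Y. Wan, T. Wei, M. Song, and L. Zhang. Nearly optimal regret for decentralized online convex optimization. *COLT*, 2024.

H. Witsenhausen. A counterexample in stochastic optimum control. *SIAM J. Control*, 1968.

A. Xu and M. Raginsky. Information-theoretic lower bounds for distributed function computation. *IEEE Trans. Inf. Theory*, 2017.

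X. Zhao, S.-Y. Tu, and A. H. Sayed. Diffusion adaptation over networks under imperfect information exchange and non-stationary data. *IEEE Trans. Signal Process.*, 2012.

Y. Zhao, C. Yu, P. Zhao, H. Tang, S. Qiu, and J. Liu. Decentralized online learning: Take benefits from others' data without sharing your own to track global trend. arXiv:1901.10593, 2019.

## Appendix

The main results follow from Lemma 1 (a cut inequality), Lemma 3 (the regret of Algorithm 1) and Lemma 4 (random backbones), which are proved afterwards. By (4), $1\le\tau_k\le T/6$ for all $k\in[1,2n]$. Recall also that $\lambda\ge1$.

**Proof to Theorem 1.**

*Lower bound.* Apply Lemma 1 with $k=2k_*$. A worst-case regret is at least its average over instances, so it suffices to show $\max_j\rho_j\gtrsim1$. We may assume that all $\rho_j\le1$.

If $k_*=n$, use the first bound in (6). Otherwise, let $A$ attain the minimum defining $k_*$. Then $\lambda|\partial A|/k\le1/2$ and $\lambda|A|/k^2\le1/4$. Hence $\Gamma(A)\le3/2$, and the second bound in (6) applies.

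*Upper bound.* Put $k=k_*/(5\ln^2n)\le k_*/2$. If $k<1$, use the 1-backbone of singletons. It sends no pulses, so Lemma 3 gives $\mathcal R_i\lesssim\mathcal B(1)\le\mathcal B(k)$.

Otherwise put $\kappa=k_*/(2\lambda)$. Every nonempty $A$ with $|A|\le k\kappa$ has $\sqrt{\lambda|A|}\le k_*/2$, and therefore $|\partial A|\ge\kappa$. If $\kappa\ge1$, Lemma 4 gives a random $k$-backbone with $\Pr(i\in S)\lesssim(\ln n)/\kappa$. If $\kappa<1$, a spanning tree satisfies the same bound. Lemma 3 yields

$$\mathcal R_i\lesssim\Big(1+\frac{k\ln^2n}{\lambda\kappa}\Big)\mathcal B(k)\lesssim\mathcal B(k).$$

In both cases $\mathcal B(k)\lesssim(\ln n)^{4/3}\mathcal B(k_*)$. ∎

**Proof to Theorem 2.**

*Lower bound.* Apply Lemma 1 with $k=2\min\{n,\sqrt{\lambda n},\lambda\Delta\}$. We must show that $\bar\rho=\frac1n\sum_j\rho_j\gtrsim1$, and may assume $\bar\rho\le1$.

If $k=2n$, use the first bound in (6). If $k=2\sqrt{\lambda n}$, then $\Gamma([n])\le1/2$. If $k=2\lambda\Delta$, then

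$$\frac1n\sum_i\Gamma(\{i\})\le\Big(\frac{\lambda\Delta}k+\frac\lambda{k^2}\Big)(1+\bar\rho)\le\frac32.$$

In the last two cases, the second bound in (6) and Jensen's inequality give the claim.

*Upper bound.* Put $k'=\min\{n,\sqrt{\lambda n},\lambda n/\gamma\}$ and $k=k'/(2\ln n)$. If $k<1$, use singletons as before.

Otherwise, start from a minimum dominating set. As long as it is disconnected, two of its components are at distance at most three and can be joined by adding at most two nodes. This produces a connected dominating set of size at most $3\gamma$. Enlarge it to at least $k$ nodes and take a spanning tree. Then $|S|\le3\gamma+2k$, and Lemma 3 gives

$$\sum_i\mathcal R_i\lesssim\Big(n+\frac{(\gamma+k)k\ln n}\lambda\Big)\mathcal B(k)\lesssim n\mathcal B(k)\lesssim(\ln n)^{2/3}n\mathcal B(k').\qquad∎$$

**Proof to Corollary 1.**

(a) Theorem 2 gives the lower bound, and $\mathcal R^{\rm sum}\le n\mathcal R^{\max}$. For the upper bound, let $k=\min\{n,\sqrt{\lambda n}\}$. Use a uniformly random star on $\lceil k\rceil$ nodes, and attach all other nodes to its root. Each leaf of the star sends three pulses per epoch, and the root sends $O(\ln(2k))$. Thus $P_i\lesssim k/n$ in Lemma 3, and $kP_i/\lambda\lesssim1$.

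(b) A singleton gives $k_*\le\sqrt\lambda+\lambda\Delta$. Every nonempty proper subset has a nonempty boundary, and $\sqrt{\lambda n}\ge\min\{n,\lambda\}$. The regret bound follows from Theorem 2.

(c) A graph of minimum degree $\Delta$ has $\gamma\le n(1+\ln(\Delta+1))/(\Delta+1)$ [Alon and Spencer, 2016, Theorem 1.2.2].

(d) Necessity follows from $\mathcal R^{\rm sum}\gtrsim n\mathcal B(\sqrt{\lambda n})$. For sufficiency, apply Lemma 3 with $k=n$ and a spanning tree. ∎

**Proof to Proposition 1.**

The errors $\mathbf x_{i,t}-\mathbf x_t^*$ follow a linear recursion with matrix $\mathbf W-\eta\mathbf I$. Their mean square, averaged over nodes, is a sum of contributions from the sample noise, the exchange noise and the drift.

Let $z_1,\dots,z_n$ be the eigenvalues of $\mathbf W-\eta\mathbf I$, and let $\omega=1-\operatorname{tr}(\mathbf W)/n$. Schur's inequality gives $\|(\mathbf W-\eta\mathbf I)^m\|_F^2\ge\sum_l|z_l|^{2m}$. If some $|z_l|\ge1$, the sample-noise contribution diverges. Otherwise its limit is at least

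$$\frac{\eta^2\sigma^2}n\sum_l\frac1{1-|z_l|^2}\ge\frac{\eta^2\sigma^2}n\sum_l\frac1{2(1-\operatorname{Re}z_l)}\ge\frac{\eta^2\sigma^2}{2(\omega+\eta)},$$

where the last step is Jensen's inequality.

The network average of the errors is multiplied by $1-\eta$ in each round. It receives the drift $-v\mathbf e_1$ and the noise $\frac1n\sum_j(1-\mathbf W_{jj})\zeta_{j,t}$. In the limit, these contribute at least $v^2/\eta^2$ and $\omega^2s^2/(2n\eta)$. With $a=\omega/\eta$, the total is at least

$$\frac{v^2}{\eta^2}+\frac{\eta\sigma^2}2\Big(\frac1{1+a}+\frac{a^2}{\lambda n}\Big)\ge\frac{v^2}{\eta^2}+\frac{\eta\sigma^2}{4(\lambda n)^{1/3}}.$$

The inequality follows by comparing $a$ with $(\lambda n)^{1/3}$. Minimizing over $\eta$ gives the result. ∎

**Lemma 1 (cut inequality).** *Let $k\ge2$ and $1\le\tau_k\le T/6$, and let the noise be as in Assumption 1. There is a distribution over instances satisfying the loss and drift conditions with the following property. For every protocol whose regrets have finite averages $\bar{\mathcal R}_j$ under this distribution, there are numbers $\rho_j\ge0$ such that $\bar{\mathcal R}_j\ge\rho_j\mathcal B(k)/12$ and, whenever $i\in A\subseteq[n]$,*

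$$\rho_i\ge\frac1{24}e^{-n/k},\qquad\rho_i\ge\frac1{24}e^{-8\Gamma(A)},\tag{6}$$

*where*

$$\Gamma(A)=\frac\lambda k\sum_{j\in\partial A}(1+\rho_j)+\frac\lambda{k^2}\sum_{j\in A}(1+\rho_j).$$

*Proof.* **Step 1: the instances.** Take $h_t(\mathbf x;\xi)=\frac12\|\mathbf x-\xi\|^2$ and $\xi_{j,t}\sim\mathcal N(\mathbf x_t^*,\sigma^2\mathbf I/d)$. Observing the gradient is then the same as observing the sample.

Let $\tau=\lceil2\tau_k\rceil$ and form $N=\lfloor T/(2\tau)\rfloor\ge T/(12\tau_k)$ blocks of $2\tau$ rounds. Number the rounds of a block by $t=1,\dots,2\tau$. Set $\psi_t=\min\{t-1,2\tau+1-t\}$ and $\phi=\psi/\|\psi\|$. Independently for each block, draw $\theta$ uniformly from $[-1,1]^d$ and put

$$\mathbf x_t^*=\frac{\sigma}{\sqrt{kd}}\,\phi_t\,\theta.$$

After the last block, put $\mathbf x_t^*=\mathbf 0$. Since $\|\psi\|^2\ge2\tau^3/3\ge\tau_k^3$, the minimizer moves by at most $\sigma/\sqrt{k\tau_k^3}=M/T$ per round. So the drift condition holds.

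Fix a block, and write the expected regret of node $j$ in it as $\rho_j\sigma^2/k$. We prove (6) for these numbers. Because $\Gamma$ is affine in $\rho$, Jensen's inequality then gives (6) for their averages over blocks. This suffices, since $N\sigma^2/k\ge\mathcal B(k)/12$.

Within the block, $\sum_t\|\mathbf x_t^*\|^2\le\sigma^2/k$. Therefore

$$e_j:=\frac1{s^2}\sum_t\mathbb E\|\mathbf x_{j,t}\|^2\le\frac\lambda k(4\rho_j+2).\tag{7}$$

Below, we condition on the shared seed and on everything before the block. These are independent of $\theta$ and of the noises in the block. All information quantities are averaged over this conditioning.

Let $V$ consist of the samples of node $i$ and the publications of all nodes in $\bar A$ during the block. The models of node $i$ are functions of $V$. The entropy of $\theta$ is $d\ln2$, so the Gaussian maximum-entropy bound gives

$$\rho_i\ge\frac1{2d}\,\mathbb E\|\theta-\mathbb E[\theta\mid V]\|^2\ge\frac1{\pi e}\exp\Big(-\frac{2I(\theta;V)}d\Big).\tag{8}$$

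All samples together carry at most $nd/(2k)$ nats about $\theta$. This proves the first bound in (6).

**Step 2: muting.** To *mute* a node means to make it publish $\zeta_{j,t}$ in place of $\mathbf x_{j,t}+\zeta_{j,t}$. Consider the joint law of all samples and publications given $\theta$. By the chain rule and (3), muting a set $U$ changes this law by

$$\mathbb E_\theta\,\mathrm{KL}(\text{original}\,\Vert\,U\text{ muted})\le d\sum_{j\in U}e_j.\tag{9}$$

**Step 3: a reference system.** Let $\theta'=\theta+\mathbf g$, where $\mathbf g\sim\mathcal N(\mathbf 0,\mathbf I)$ is independent of everything else. Consider these modifications of the system:

- Modification $0$ mutes $\partial A$.
- Modification $j$, for $j\in A$, draws node $j$'s samples with $\theta'$ in place of $\theta$.

Given $(\theta,\theta')$, let $P$ be the original law of $V$. Let $P^{(j)}$ be its law under modification $j$ alone, and $Q$ its law under all modifications together. Nodes in $A$ hear only nodes in $\bar A$, so $Q$ depends only on $\theta'$. Hence

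$$I(\theta;V)\le I(\theta;\theta')+I(\theta;V\mid\theta')\le\frac d6+\mathbb E\,\mathrm{KL}(P\Vert Q),\tag{10}$$

where we used $I(\theta;\theta')\le\frac d2\ln(1+\frac13)$.

Let $\varphi$ be the noise density and $p_\theta$ the density of one node's samples. The joint density of all samples and publications is

$$\prod_{j=1}^n\Big[p_\theta(\xi_j)\prod_t\varphi(\mathbf y_{j,t}-\mathbf x_{j,t})\Big].$$

Integrate out the variables that are not in $V$. For $j\in A$, the $j$-th bracket involves only $V$ and $\xi_j$, and $\xi_j$ occurs in no other bracket. The density of $V$ thus has the form $F_0\prod_{j\in A}F_j$, where $F_0$ collects the nodes outside $A$.

Modification $j$ changes only the factor $F_j$, and this includes $j=0$. Taking logarithms and expectations under $P$ gives

$$\mathrm{KL}(P\Vert Q)=\mathrm{KL}(P\Vert P^{(0)})+\sum_{j\in A}\mathrm{KL}(P\Vert P^{(j)}).\tag{11}$$

**Step 4: the individual terms.** By (9) and data processing, the first term has expectation at most $d\sum_{j\in\partial A}e_j$. By data processing, the term $j=i$ has expectation at most $\mathbb E\|\mathbf g\|^2/(2k)=d/(2k)$.

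For $j\in A\setminus\{i\}$, write

$$\frac{\sqrt d}\sigma\sum_t\phi_t\,\xi_{j,t}=\frac\theta{\sqrt k}+Z_j,\qquad Z_j\sim\mathcal N(\mathbf 0,\mathbf I).$$

The component of node $j$'s samples orthogonal to $\phi$ is independent of $Z_j$, and its law does not depend on $\theta$. For fixed $\theta$, the variable $V$ is therefore the output of a Markov kernel applied to $Z_j$. Modification $j$ applies the same kernel to $Z_j+\mathbf g/\sqrt k$.

If node $j$ is muted, then $V$ is independent of $Z_j$ given $\theta$. So (9) implies $I(Z_j;V\mid\theta)\le de_j$. Lemma 2 with $\epsilon=1/k$ gives

$$\mathbb E\,\mathrm{KL}(P\Vert P^{(j)})\le\frac{de_j}k+\frac d{2k^2}.$$

Substituting into (10) and (11), and using (7), $k\ge2$ and $\lambda\ge1$, we obtain

$$\frac{I(\theta;V)}d\le\frac16+\frac1{2k}+\sum_{j\in\partial A}e_j+\sum_{j\in A}\Big(\frac{e_j}k+\frac1{2k^2}\Big)\le\frac12+4\Gamma(A).$$

The second bound in (6) follows from (8), because $\pi e^2<24$. ∎

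**Lemma 2 (random shift).** *Let $Z\sim\mathcal N(\mathbf 0,\mathbf I_d)$, and let $V$ be the output of a Markov kernel applied to $Z$. Let $P_{\mathbf w}$ be the output law when the input is $Z+\mathbf w$. If $\mathbf w\sim\mathcal N(\mathbf 0,\epsilon\mathbf I_d)$ with $0<\epsilon\le1/2$, then*

$$\mathbb E_{\mathbf w}\,\mathrm{KL}(P_{\mathbf 0}\Vert P_{\mathbf w})\le\epsilon I(Z;V)+\epsilon^2d/2.$$

*Proof.* Assume $I(Z;V)<\infty$, and let $\nu_V$ be the conditional law of $Z$ given $V$. The density of $P_{\mathbf w}$ with respect to $P_{\mathbf 0}$ is $\int e^{\langle\mathbf w,\mathbf z\rangle-\|\mathbf w\|^2/2}\,\nu_V(d\mathbf z)$. Hence

$$\mathbb E_{\mathbf w}\,\mathrm{KL}(P_{\mathbf 0}\Vert P_{\mathbf w})=\frac{\epsilon d}2-\mathbb E_V\Psi(\nu_V),\qquad\Psi(\nu)=\mathbb E_{\mathbf w}\ln\int e^{\langle\mathbf w,\mathbf z\rangle}\nu(d\mathbf z).$$

Fix $\nu$ with $K(\nu):=\mathrm{KL}(\nu\Vert\mathcal N(\mathbf 0,\mathbf I))<\infty$. Couple $X\sim\nu$ with a standard Gaussian $G$ as in Lemma 5. Realize $\mathbf w$ as $\epsilon G+\sqrt{\epsilon-\epsilon^2}\,G'$, where $G'$ is an independent standard Gaussian.

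The Gibbs variational inequality, applied to the law of $X$ given $\mathbf w$, gives

$$\Psi(\nu)\ge\mathbb E\langle\mathbf w,X\rangle-I(\mathbf w;X).$$

By data processing, $I(\mathbf w;X)\le I(\mathbf w;G)=-\frac d2\ln(1-\epsilon)\le\frac d2(\epsilon+\epsilon^2)$. Moreover,

$$\mathbb E\langle\mathbf w,X\rangle=\frac\epsilon2\big(d+\mathbb E\|X\|^2-\mathbb E\|X-G\|^2\big)\ge\frac\epsilon2\big(d+\mathbb E\|X\|^2\big)-\epsilon K(\nu).$$

Now average over $\nu=\nu_V$. The second moment averages to $d$, and $K(\nu_V)$ averages to $I(Z;V)$. Thus $\mathbb E_V\Psi(\nu_V)\ge\epsilon d/2-\epsilon I(Z;V)-\epsilon^2d/2$. ∎

**Lemma 3.** *Let $P_i$ be the expected number of pulses that node $i$ sends in one upward and downward pass of Algorithm 1. Then $P_i\lesssim\Pr(i\in S)\ln n$. Under Assumption 1,*

$$\mathcal R_i\lesssim(1+kP_i/\lambda)\,\mathcal B(k).$$

*Proof.* A node of $S$ calls Send at most twice, and each call takes $O(\ln n)$ pairs. This proves the first claim. The two passes have at most $2r+1\le2n$ stages. By (4), $C_0^{2/3}n\ln n\le\tau\le T$, so they fit into one epoch.

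Complete the last epoch by repeating the last loss. There are then $N\le T/\tau$ epochs. Let $\mathbf a_m$ be the minimizer at the start of epoch $m$. Let $\ell_m$ be the sum of $\|\mathbf x^*_{t+1}-\mathbf x_t^*\|$ over its rounds. By Cauchy–Schwarz and $\tau_k\le\tau\le2\tau_k$,

$$\sum_m\ell_m^2\le\frac{2\tau M^2}T\le16\,\frac T\tau\,\frac{\delta^2}k,\qquad\frac{T\delta^2}k\le\mathcal B(k).\tag{12}$$

Condition on the sequence of backbones.

**Transmission errors.** By (2), the final errors of different calls to Send are independent and centered. A call with parameter $q$ has mean square error at most $\delta^2/((2r+1)q)$.

The difference between $\mathbf z_j$ and the average of the vectors $\mathbf u_{c,m}$ over the subtree of $j$ is $\sum_c(n_c/n_j)(\hat{\mathbf z}_c-\mathbf z_c)$. Here $c$ ranges over the proper descendants of $j$ in $S$. Since $\sum_cn_c\le rn_j$, its mean square is at most $\frac r{2r+1}\delta^2/n_j$.

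The downward pass adds at most $r+1$ further errors. Consequently, every vector sent with parameter $q$ is within $\delta/\sqrt q$, in $L^2$, of an average of $q$ vectors $\mathbf u_{c,m}$. The same holds for every new base model, with some $q\ge k$.

**Base models.** Define $\varepsilon_1=0$, $\varepsilon_2=\ell_1$ and

$$\varepsilon_{m+2}=(1-1/L)\varepsilon_m+3\ell_m+\ell_{m+1}+2\delta/\sqrt k.$$

We show by induction that $\|\mathbf b_{i,m}-\mathbf a_m\|_{L^2}\le\varepsilon_m$ for all $i$. This is clear for $m=1,2$.

The map $\mathbf x\mapsto\mathbf x-\nabla H_t(\mathbf x)/L$ fixes $\mathbf x_t^*$ and is $(1-1/L)$-Lipschitz. In epoch $m$ we have $\|\mathbf x_t^*-\mathbf a_m\|\le\ell_m$. Given the history before that epoch, the gradient noises entering the vectors $\mathbf u_{c,m}$ are independent and centered. So each vector $\mathbf z$ described above satisfies

$$\|\mathbf z-\mathbf a_m\|_{L^2}\le(1-1/L)\varepsilon_m+2\ell_m+2\delta/\sqrt q.\tag{13}$$

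Together with $\|\mathbf a_{m+2}-\mathbf a_m\|\le\ell_m+\ell_{m+1}$, this proves the induction step.

Taking Euclidean norms over $m\le N$ in the recursion gives $\|\varepsilon\|\le(1-1/L)\|\varepsilon\|+5\|\ell\|+2\delta\sqrt{N/k}$. By (12),

$$\sum_m(\varepsilon_m+\ell_m)^2\lesssim\frac T\tau\,\frac{\delta^2}k.\tag{14}$$

The total mean square distance of node $i$'s base models from the minimizers is therefore at most $2\tau\sum_m(\varepsilon_m+\ell_m)^2\lesssim\mathcal B(k)$.

**Pulses.** The initial value of $\hat{\mathbf z}$ is within $s/\sqrt\tau\le\delta$ of $\mathbf b_{j,m}$ in $L^2$. By (13), the first pulse of a call has second moment at most

$$w_m:=s^2\big(3+2(\varepsilon_m+\ell_m)/\delta\big)^2.$$

By (2), each later pulse has second moment at most $8s^2\le w_m$. The numbers $w_m$ do not depend on the backbones. Averaging over the backbones and using (14), the second moments of node $i$'s pulses sum to at most

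$$P_i\sum_mw_m\lesssim P_i\,\frac{s^2T}\tau\le\frac{kP_i}\lambda\,\mathcal B(k).$$

Each played model is a base model plus at most one pulse, and $H_t(\mathbf x)-H_t(\mathbf x_t^*)\le\frac L2\|\mathbf x-\mathbf x_t^*\|^2$. The regret bound follows. ∎

**Lemma 4.** *Let $1\le k\le n$ and $\kappa\ge1$. Suppose that $|\partial A|\ge\kappa$ for every nonempty $A$ with $|A|\le k\kappa$. Then there is a random $k$-backbone with $\Pr(j\in S)\lesssim(\ln n)/\kappa$ for every node $j$.*

*Proof.* It suffices to construct a random dominating set whose components all have at least $k$ nodes, and then take spanning trees. Put $p=16(\ln n)/\kappa$. If $p\ge1$, take $S=[n]$. The hypothesis applied to singletons shows that all degrees are at least $\kappa$. In particular, $\kappa\le n$.

**Phase 1.** Put each node into $S$ independently with probability $p$. The result fails to dominate with probability at most $ne^{-p\kappa}\le1/n$. Suppose that it dominates. Adding nodes can then only enlarge or merge components.

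**Phase 2.** Call a component $C$ of $S$ *small* if $|\bar C|\le k\kappa$. For a small $C$, let $U$ be the set of nodes of $\partial C$ adjacent to another component. Choose a maximum matching between $\partial C\setminus U$ and $[n]\setminus\bar C$. By König's theorem, the edges between these two sets have a vertex cover $K$ of the same size as the matching.

The set $A=\bar C\setminus(U\cup K)$ contains $C$, has at most $k\kappa$ nodes, and satisfies $\partial A\subseteq U\cup K$. Thus $|U|+|K|\ge\kappa$. Call the nodes of $U$ and the outer endpoints of the matching the *exits* of $C$. There are at least $\kappa$ of them.

Mark every node independently with probability $1/\kappa$, and add the marked nodes to $S$. For each small component, also add the matching partner of each marked outer endpoint. An inner endpoint is adjacent to only one component, so it is an inner endpoint in only one matching. Each node is therefore added with probability at most $2/\kappa$.

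If an exit of $C$ is marked, then $C$ merges with another component. For an outer endpoint, this holds because it lies outside $\bar C$ and so is dominated by another component. Some exit is marked with probability at least $1-1/e$.

A new small component contains only small old components. The expected number of small components therefore shrinks by a factor of at most $\frac1e+\frac12(1-\frac1e)<0.69$. Repeat this step $\lceil6\ln n\rceil$ times, recomputing the components and matchings each time. A small component remains with probability at most $1/n$.

**Phase 3.** Sample every node once more with probability $p$, and add the sample to $S$. For each component $C$, the expected number of sampled nodes in $\bar C$ is at least $16k\ln n\ge2k$. By the Chernoff bound, fewer than $k$ are sampled with probability at most $n^{-2}$. Hence, except with probability $1/n$, every final component has at least $k$ nodes.

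If any phase fails, set $S=[n]$. Altogether,

$$\Pr(j\in S)\le2p+\frac{2\lceil6\ln n\rceil}\kappa+\frac3n\lesssim\frac{\ln n}\kappa.\qquad∎$$

**Lemma 5** (Talagrand [1996]). *For every probability measure $\nu$ on $\mathbb R^d$, there is a coupling of $X\sim\nu$ and $G\sim\mathcal N(\mathbf 0,\mathbf I_d)$ such that*

$$\mathbb E\|X-G\|^2\le2\,\mathrm{KL}\big(\nu\,\Vert\,\mathcal N(\mathbf 0,\mathbf I_d)\big).$$
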